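# The Minimax Risk of Differentially Private Kernel Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, the accuracy of kernel regression is governed by the spectrum of the covariance operator. We determine what governs it under differential privacy. For every bounded kernel, known covariate distribution and test distribution, a linear estimator with Gaussian noise is minimax optimal. The guarantee holds up to a universal constant under Gaussian differential privacy, and up to a factor $O(\log(1/\delta))$ under $(\varepsilon,\delta)$-privacy with small $\delta$. We also give a geometric formula for the minimax risk that is exact up to a squared logarithm and has no dependence on dimension. When the covariate distribution is unknown, this benchmark is not always attainable. Under the classical source, capacity and embedding conditions, with exponents $\beta,\gamma$ and $\alpha\le\beta$, we prove that the minimax rate is

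$$n^{-\beta/(\beta+\gamma)}+(n\varepsilon)^{-2\beta/(\alpha+\beta+\gamma)}$$

up to logarithms, whether or not the distribution is known. The embedding exponent, which is absent from the non-private rate, therefore enters the cost of privacy.

## 1 Introduction

Kernel regression is a basic model of non-parametric learning, and its non-private theory is precise. Optimal rates are known under assumptions on the smoothness of the target and the decay of the kernel's eigenvalues (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020). The minimax risk is also understood for each individual covariate distribution, or *design* (Pathak et al., 2024).

A kernel predictor is a linear combination of its training points, so publishing it can expose them. Differential privacy (DP) (Dwork et al., 2006) prevents this by randomizing the predictor. The noise should be shaped to the design, but the design is an infinite-dimensional object that is itself learned from the sensitive data.

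Existing theory describes the resulting loss of accuracy only in part. Some results are worst-case over broad classes of designs. Others are sharp for particular smoothness classes with a regular design. Those that treat an arbitrary design lose dimension-dependent factors, and so do not extend to kernels. This leaves two questions open. Which property of a kernel and a design determines the private minimax risk? And what are the optimal private rates under the standard assumptions, when the design is unknown?

**Contributions.** We answer the first question for every bounded kernel and every design. We answer the second for $\beta\ge\alpha$, a range that includes every well-specified case. More precisely:

*(i)* Linear estimators with Gaussian noise are minimax optimal among all private estimators, up to explicit constants (Theorem 1).

*(ii)* The minimax risk is determined by how well families of functions in the kernel space can concentrate on rare events (Theorem 2).

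*(iii)* No single private estimator attains this risk for all designs (Proposition 1).

*(iv)* Under source, capacity and embedding conditions, an estimator that does not know the design matches a known-design lower bound up to logarithms (Theorems 3–5). It shapes its noise with the empirical covariance operator and never estimates that operator privately.

## 2 Preliminaries

### 2.1 Kernel Regression Framework

We identify each covariate with its feature vector in a separable Hilbert space $\mathcal H$, whose unit ball is $\mathbb B$. The dataset $\mathcal D=(X_i,Y_i)_{i\in[n]}$ consists of i.i.d. records in $\mathbb B\times[-1,1]$. The design is the law $P$ of $X$, and the regression function is $f^\star(x)=\mathbb E[Y\mid X=x]$.

Errors are measured in $\mathcal G=L_2(Q)$, where $Q$ is a test distribution on $\mathbb B$. The usual choice is $Q=P$. Other choices cover covariate shift and estimation at a point. Define $T:\mathcal H\to\mathcal G$ by $T\theta=\langle\theta,\cdot\rangle$. Its Hilbert–Schmidt norm is at most one.

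We write $u\otimes v$ for the operator $w\mapsto\langle v,w\rangle u$, and $\|u\|_S^2=\langle u,Su\rangle$. For operators, $\|\cdot\|$ is the operator norm and $s_j(\cdot)$ is the $j$-th largest singular value.

### 2.2 Non-Private Rates

Take $Q=P$, and set $\Sigma=T^*T=\mathbb E[X\otimes X]$ and $L=TT^*$. The ridge leverage of a point is $\ell_\lambda(x)=\langle x,(\Sigma+\lambda)^{-1}x\rangle$. The following assumptions are used only in Section 5. Their parameters satisfy $\kappa\ge1$, $0<\gamma\le\alpha\le1$ and $\beta\ge\alpha$.

**Assumption 1 (Source).** $f^\star=L^{\beta/2}g$ for some $g\in L_2(P)$ with $\|g\|\le1$.

**Assumption 2 (Capacity).** $\mathbb E\,\ell_\lambda(X)\le\kappa\lambda^{-\gamma}$ for all $\lambda\in(0,1]$.

**Assumption 3 (Embedding).** $\ell_\lambda(X)\le\kappa\lambda^{-\alpha}$ almost surely, for all $\lambda\in(0,1]$.

The model is well specified when $\beta\ge1$. Assumption 3 always holds with $\alpha=1$, and $\alpha=\gamma$ describes designs whose leverage is evenly spread. The non-private minimax rate is $n^{-\beta/(\beta+\gamma)}$ (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018; Fischer and Steinwart, 2020). It does not involve $\alpha$.

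### 2.3 Differential Privacy

Two datasets are neighbors if they differ in one record. Throughout, $0<\varepsilon\le1$, $0<\delta<1$, and

$$m:=n\varepsilon .$$

**Definition 1 (Privacy; Dwork and Roth, 2014; Dong et al., 2022).** An estimator $\hat f$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P(\hat f(\mathcal D)\in E)\le e^\varepsilon\,\mathbb P(\hat f(\mathcal D')\in E)+\delta$$
for all neighbors $\mathcal D,\mathcal D'$ and all events $E$. It is $\varepsilon$-Gaussian differentially private ($\varepsilon$-GDP) if, at every level, no test between its outputs on two neighbors is more powerful than the best test between $\mathcal N(0,1)$ and $\mathcal N(\varepsilon,1)$.

Under $\varepsilon$-GDP, the $\chi^2$-divergence between outputs on neighbors is at most $e^{\varepsilon^2}-1$ (Dong et al., 2022).

**Lemma 1 (Gaussian mechanism; Hall et al., 2013; Dong et al., 2022).** Let $h$ map datasets to $\mathcal G$, and let $C\succeq0$ have finite trace. Suppose that $v\otimes v\preceq\varepsilon^2C$ whenever $v=h(\mathcal D)-h(\mathcal D')$ for neighbors $\mathcal D,\mathcal D'$. Then $h+\mathcal N(0,C)$ is $\varepsilon$-GDP, and $h+\mathcal N(0,2\log(2/\delta)C)$ is $(\varepsilon,\delta)$-DP.

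**Definition 2 (Minimax risk of a design).** Let
$$\mathfrak M_\varepsilon(P,Q)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-T\theta\|^2 .$$
The infimum is over all $\varepsilon$-GDP estimators with values in $\mathcal G$, which may depend on $P$ and $Q$. The supremum is over $\theta\in\mathbb B$ and all laws on $\mathbb B\times[-1,1]$ with design $P$ and $\mathbb E[Y\mid X]=\langle\theta,X\rangle$. We define $\mathfrak M_{\varepsilon,\delta}(P,Q)$ in the same way for $(\varepsilon,\delta)$-DP.

## 3 Related Work

Earlier work on private non-parametric regression follows two lines. The first develops mechanisms for general kernels (Chaudhuri et al., 2011; Hall et al., 2013; Jain and Thakurta, 2013; Maciazek, 2026). For norm-bounded linear prediction with smooth losses, Arora et al. (2022) identify the dimension-free privacy cost $(n\varepsilon)^{-2/3}$. Lee et al. (2025) obtain minimax results for kernel learning through random projections. These are worst-case statements over classes of designs. To our knowledge they do not give optimal rates for general embedding exponents $\alpha<1$, which is the new range in Section 5.

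The second line obtains sharp rates for particular function classes under a regular design. Examples are Sobolev classes (Cai et al., 2023) and Besov classes (Cai et al., 2024). Their estimators perturb coefficients in a basis chosen in advance. No suitable basis is available in advance for a general kernel with an unknown design.

The closest work is that of Chen et al. (2025), who study private linear regression in $\mathbb R^d$ design by design. They discovered that its complexity is described by $L_1$ analogues of the covariance matrix. Their estimator does not need to know the design, and their bounds match up to dimension-dependent factors. Theorems 1 and 2 determine the risk of each design without such factors. Proposition 1 shows that an estimator that does not know the design can be forced to lose one.

Noise shaped by a covariance matrix that is never released was used for mean estimation by Brown et al. (2021, 2023) and Duchi et al. (2023), and for finite-dimensional least squares by Brown et al. (2024). Gaucher et al. (2026) separate known from unknown covariance in private mean estimation.

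## 4 Private Regression with a Known Design

### 4.1 Linear Gaussian Estimators

Consider estimators built in two steps.

1. **Influence function.** Choose a measurable $\psi:\mathbb B\to\mathcal G$ and an operator $N\succeq0$ of finite trace such that $\psi(x)\otimes\psi(x)\preceq N$ for all $x$. We call such a pair *admissible*.
2. **Private aggregation.** Output $\frac1n\sum_iY_i\psi(X_i)+\mathcal N(0,4N/m^2)$.

This estimator has mean $A_\psi\theta$, where $A_\psi=\mathbb E[\psi(X)\otimes X]$. Adding its squared bias, sampling variance and privacy variance leads to the convex program

$$\Phi(P,Q)=\inf_{(\psi,N)\text{ admissible}}\Big\{\|T-A_\psi\|^2+\frac{\mathbb E\|\psi(X)\|^2}{n}+\frac{\operatorname{tr}N}{m^2}\Big\}.\tag{1}$$

**Theorem 1 (Optimality of linear Gaussian estimators).** For all $\mathcal H,P,Q,n,\varepsilon$ and $\delta$,

$$\frac{\Phi}{45}\le\mathfrak M_\varepsilon\le4\Phi,\qquad\frac{\Phi-18n^2\delta^2}{85}\le\mathfrak M_{\varepsilon,\delta}\le8\log(2/\delta)\,\Phi .$$

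The proof is in Appendix B. It takes an arbitrary private estimator and defines $\psi(x)$ as its average response to the label of a record placed at $x$. Each term of (1) is then controlled by that estimator's risk. Thus, once the design is known, iteration, adaptive clipping and non-Gaussian noise can improve the worst-case risk under GDP by at most a constant.

### 4.2 A Formula for the Minimax Risk

**Definition 3 (Private modulus).** Vectors $\theta_1,\dots,\theta_d\in\mathcal H$ form a *witness of energy $r$* if, with $F(x)=\big(\sum_j\langle\theta_j,x\rangle^2\big)^{1/2}$,

$$\sum_j\|\theta_j\|^2\le1,\qquad\Big\|\sum_jc_jT\theta_j\Big\|^2\ge\frac rd\|c\|^2\quad\text{for all }c\in\mathbb R^d,$$

$$\mathbb E_P\min\{nF(X)^2,\ mF(X)\}\le d .$$

The private modulus $\rho(P,Q)\in[0,1]$ is the supremum of the energies of witnesses of all sizes $d\ge1$.

**Theorem 2 (Formula).** For all $P$ and $Q$,
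$$\rho/16\le\Phi\le225\,\rho\log^2(e/\rho).$$

The proof is in Appendix C. A witness describes $d$ unknown coefficients that matter equally for the loss, and $F(x)$ is the size of their signal at $x$. The term $nF^2$ is the usual statistical information. Privacy replaces it by $mF$ wherever $F>\varepsilon$, so a signal that is large on a rare event is discounted heavily.

For example, let $Q=P$ and let $(\mu_j,e_j)$ be the eigenpairs of $\Sigma$ in decreasing order. The vectors $\theta_j=\sqrt{r/(d\mu_j)}\,e_j$ satisfy $\sum_j\|\theta_j\|^2\le r/\mu_d$ and $\mathbb EF^2=r$. Hence every design obeys

$$\rho\ge\max_d\ \min\big\{\mu_d,\ \max(d/n,\ d^2/m^2)\big\}.\tag{2}$$

The designs in Appendix F show that $\rho$ can be polynomially larger than this spectral bound.

**Remark 1 (Connections to existing techniques).** Theorem 1 is a private counterpart of the near-optimality of linear estimators over ellipsoids (Donoho et al., 1990). Its proof uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995) and the score attack (Cai et al., 2023). The idea of reusing a private estimator's error covariance as Gaussian noise is due to Nikolov and Tang (2024), who applied it to unbiased mean estimation. For $d=1$, the mixture of quadratic and linear terms in Definition 3 parallels the sample complexity of private simple tests (Canonne et al., 2019).

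### 4.3 The Price of an Unknown Design

**Proposition 1.** Let $d$ be large enough, and take $n=d^8$, $\varepsilon=d^{-4}$ and $\delta=n^{-2}$. There are designs $P_1,\dots,P_d$ on $\mathbb R^d$ with
$$\mathfrak M_{\varepsilon,\delta}(P_j,P_j)=O(d^{-6}\log d)\quad\text{for all }j,$$
such that every $(\varepsilon,\delta)$-DP estimator has worst-case risk $\Omega(d^{-5})$ under at least one of them.

The proof is in Appendix D. Optimality for an unknown design must therefore be stated relative to a class of designs. We turn to the classes of Section 2.2.

## 5 Private Regression with an Unknown Design

### 5.1 General Framework

Our estimator repeatedly fits ridge regressions to residuals, and adds noise shaped by the inverse of the empirical ridge operator. A record with high leverage could change that shape noticeably. We control leverage with logarithmically many Gaussian *probes*. They suffice to estimate the leverage of any fixed point, without estimating the operator.

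Let $q=\lceil C_0\log(2n/\delta)\rceil$, where $C_0$ is a sufficiently large constant depending only on $(\kappa,\alpha,\beta,\gamma)$. Set $\lambda_k=2^{-k}$ and $\Lambda_k=16\kappa\lambda_k^{-\alpha}$. Let $K$ be the largest positive integer such that

$$\lambda_K^{\beta+\gamma}\ge q^{16}/n\qquad\text{and}\qquad\lambda_K^{\alpha+\beta+\gamma}\ge q^{16}/m^2 .\tag{3}$$

If there is none, output zero. Otherwise $K\le q$, and we proceed as follows.

1. **Data splitting.** Fix disjoint folds $\mathcal I_1,\dots,\mathcal I_K$ of size $n_0=\lfloor n/q\rfloor$. Set $f_0=0$, and run steps 2–4 for $k=1,\dots,K$.

2. **Leverage control.** Start from the weight function $w_0\equiv1$, and write
$$S_t=2^{-t}I+\frac1{n_0}\sum_{i\in\mathcal I_k}w_t(X_i)\,X_i\otimes X_i .$$
For $t=0,\dots,k-1$, draw independent probes $z_1,\dots,z_q\sim\mathcal N(0,S_t^{-1})$, and set $\hat\ell_t(x)=\frac1q\sum_j\langle z_j,x\rangle^2$. Define
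$$w_{t+1}(x)=\begin{cases}w_t(x)/2&\text{if }w_t(x)\hat\ell_t(x)>\Lambda_k/4,\\ w_t(x)&\text{otherwise.}\end{cases}$$

3. **Residual regression.** Let $r_i$ be $Y_i-f_{k-1}(X_i)$ clipped to $[-2q^2,2q^2]$. With $R_k=q/\sqrt{\Lambda_k}$, compute
$$\Delta_k=S_k^{-1}\frac1{n_0}\sum_{i\in\mathcal I_k}w_k(X_i)r_iX_i,\qquad\bar\Delta_k=\frac{\Delta_k}{\max\{1,\|\Delta_k\|_{S_k}/R_k\}} .$$

4. **Private update.** With $\sigma_k=q^4\sqrt{\Lambda_k}/(n_0\varepsilon)$, draw $u_k\sim\mathcal N(\bar\Delta_k,\sigma_k^2S_k^{-1})$. Set $f_k=f_{k-1}+\langle u_k,\cdot\rangle$.

5. **Output.** Return $\hat f$, the function $f_K$ clipped to $[-1,1]$.

In infinite dimension, a draw $z\sim\mathcal N(0,S^{-1})$ is the Gaussian process $x\mapsto\langle z,x\rangle$ with covariance $\langle x,S^{-1}x'\rangle$. Appendix A gives the details. For any finite set of test points, the procedure requires only linear algebra with kernel matrices and Gaussian sampling.

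**Remark 2 (Origins of the steps).** The outer loop is non-stationary iterated Tikhonov regularization (Hanke and Groetsch, 1998). Estimating leverage by random projections comes from Spielman and Srivastava (2011). Gradually lowering a ridge comes from Li et al. (2013) and Kapralov et al. (2014). The privacy of a few Gaussian draws with a stable covariance was exploited by Blocki et al. (2012) and Alabi et al. (2023). We combine these ideas to enforce stability on every dataset.

### 5.2 Privacy and Utility Analysis

**Privacy analysis.** The guarantee does not rely on Assumptions 1–3.

**Theorem 3 (Privacy).** The estimator $\hat f$ is $(\varepsilon,\delta)$-DP on $(\mathbb B\times[-1,1])^n$.

**Utility analysis.** Define
$$\mathcal R_{n,\varepsilon}=n^{-\frac{\beta}{\beta+\gamma}}+(n\varepsilon)^{-\frac{2\beta}{\alpha+\beta+\gamma}} .$$

**Theorem 4 (Utility).** Under Assumptions 1–3,
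$$\mathbb E\|\hat f-f^\star\|_{L_2(P)}^2\le C\log^{16}(2n/\delta)\,\mathcal R_{n,\varepsilon},$$
where $C$ depends only on $(\kappa,\alpha,\beta,\gamma)$.

**Theorem 5 (Lower bound).** Let $\mathcal H$ be infinite-dimensional. Suppose that $n$ exceeds a universal constant, $n\varepsilon\ge1$ and $\delta\le n^{-2}$. There is a design $P$ satisfying Assumptions 2 and 3 such that every $(\varepsilon,\delta)$-DP estimator, even one that knows $P$, has risk at least $c\,\mathcal R_{n,\varepsilon}$ for some $f^\star$ satisfying Assumption 1. The constant $c>0$ is universal.

Theorems 3 and 4 are proved in Appendix E, and Theorem 5 in Appendix F. We have not optimized the power of the logarithm.

The rate has several consequences. First, up to logarithms, privacy leaves the non-private rate unchanged exactly when
$$\varepsilon\gtrsim n^{-(\beta+\gamma-\alpha)/(2\beta+2\gamma)}.$$
Second, it connects the two lines of earlier work. For $\alpha=\beta=\gamma=1$ the privacy term is $(n\varepsilon)^{-2/3}$. For $\beta=1$ and $\alpha=\gamma=1/(2s)$ it is the one-dimensional Sobolev rate $(n\varepsilon)^{-2s/(s+1)}$. Third, when $\beta=1$ and $\alpha=\gamma$, inequality (2) shows that the estimator is optimal up to logarithms for *each* design in the class with $\mu_j\gtrsim j^{-1/\gamma}$.

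## 6 Conclusion

We determined the private minimax risk of kernel regression for each design, and the optimal rates under source, capacity and embedding conditions when the design is unknown. The first result assumes that the design is known, and Proposition 1 shows that this assumption cannot simply be dropped. The second loses logarithmic factors and takes the class parameters as input. Questions that remain include *(i)* removing those logarithms, *(ii)* adapting to the exponents, and *(iii)* the range $\beta<\alpha$, in which the source condition no longer controls the supremum norm.

## Appendix A. Standard Tools

**Minimax theorem (Fan, 1953).** Let $\mathcal U$ be a convex set and $\mathcal V$ a compact convex set. Suppose that $J:\mathcal U\times\mathcal V\to\mathbb R$ is convex in its first argument, and affine and continuous in its second. Then $\inf_{\mathcal U}\max_{\mathcal V}J=\max_{\mathcal V}\inf_{\mathcal U}J$.

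We apply it with $\mathcal V$ the trace-norm unit ball or its positive semidefinite part. Both sets are weak-* compact, and $W\mapsto\operatorname{tr}(BW)$ is weak-* continuous for every compact operator $B$. The operators $T$ and $A_\psi$ are Hilbert–Schmidt, hence compact. Admissible pairs form a convex set, because $\psi\mapsto\langle g,\psi(x)\rangle^2$ is convex for every $g$ and $x$.

**Bernstein's inequality (see Caponnetto and De Vito, 2007).** Let $\xi_1,\dots,\xi_{n_0}$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le M$ and $\mathbb E\|\xi_i\|^2\le v^2$. For $q\ge1$, with probability at least $1-2e^{-q}$, their average satisfies
$$\|\bar\xi-\mathbb E\xi_1\|\le4q\big(M/n_0+v/\sqrt{n_0}\big).\tag{4}$$

**Gaussian tails.** We use
$$\mathbb P(\chi_q^2\le q/2)\le e^{-q/16},\qquad\mathbb P(\chi_q^2\ge2q)\le e^{-q/8},\qquad\mathbb P(\chi_1^2>q)\le2e^{-q/2}.$$
A centered Gaussian vector $Z$ in a Hilbert space satisfies $\|Z\|^2\le9q\,\mathbb E\|Z\|^2$ with probability at least $1-e^{-q}$.

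**Infinite-dimensional draws.** Each $S_t$ is a multiple of the identity plus a finite-rank operator. A draw $z\sim\mathcal N(0,S_t^{-1})$ is therefore scaled white noise plus a random element of a finite-dimensional subspace. We represent it by its coordinates in a fixed orthonormal basis. For each $x$, the series $\langle z,x\rangle$ converges almost surely, and we set it to zero where it does not.

Given two datasets, the draws of Section 5.1 differ in law only on the span of their covariates. All likelihood ratios below are thus those of finite-dimensional Gaussians.

## Appendix B. Proof of Theorem 1

**Upper bounds.** Replacing one record changes $\frac1n\sum_iY_i\psi(X_i)$ by a vector $v$ with $v\otimes v\preceq4N/n^2$. By Lemma 1, the estimator of Section 4.1 is $\varepsilon$-GDP. Its risk is at most
$$\|T-A_\psi\|^2+\mathbb E\|\psi(X)\|^2/n+4\operatorname{tr}N/m^2 .$$
Multiplying the noise covariance by $2\log(2/\delta)$ gives the bound for $(\varepsilon,\delta)$-DP.

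**Lower bounds.** For $\Omega\succeq0$ with $\operatorname{tr}\Omega\le1$, define
$$J(\psi,N;\Omega)=\operatorname{tr}\big[(T-A_\psi)\Omega(T-A_\psi)^*\big]+\frac{\mathbb E\|\psi(X)\|^2}{n}+\frac{\operatorname{tr}N}{m^2}.$$
The minimax theorem gives $\Phi=\max_\Omega\inf_{\psi,N}J$. Fix $\Omega=\sum_j\omega_je_j\otimes e_j$ with $(e_j)$ orthonormal, and fix a private estimator $\hat f$. It suffices to construct an admissible pair whose value $J$ is controlled by the risk of $\hat f$. We may assume $\|\hat f\|\le1$, since projection onto the unit ball preserves privacy and does not increase the error.

Let $t_j$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, and draw
$$\theta=\tfrac12\sum_j\sqrt{\omega_j}\,t_je_j .$$
Then $\|\theta\|\le1/2$. Given $\theta$, draw labels in $\{\pm1\}$ with $\mathbb P(Y=y\mid X)=(1+y\langle\theta,X\rangle)/2$. Write $\mathbb E_\theta$ for expectation given $\theta$, and set
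$$V=\mathbb E[(\hat f-T\theta)\otimes(\hat f-T\theta)],\qquad R=\operatorname{tr}V .$$
The Bayes risk $R$ is at most the worst-case risk of $\hat f$.

Let $\mathcal D^{i,x,y}$ denote $\mathcal D$ with its $i$-th record replaced by $(x,y)$. For $x\in\mathbb B$, define
$$\psi_i^\theta(x)=\tfrac12\,\mathbb E_\theta\big[\hat f(\mathcal D^{i,x,1})-\hat f(\mathcal D^{i,x,-1})\big],\qquad\psi(x)=\mathbb E\sum_{i=1}^n\psi_i^\theta(x).$$

*Bias.* The likelihood of the labels is a product of affine functions of $\theta$. Differentiating it shows that the derivative of $\theta\mapsto\mathbb E_\theta\hat f$ in a direction $u$ is $\sum_i\mathbb E_\theta[\psi_i^\theta(X)\langle u,X\rangle]$. Its average over the prior is $A_\psi u$. The density of $t_j$ vanishes at $\pm1$, so integration by parts gives
$$\tfrac12\sqrt{\omega_j}\,(A_\psi-T)e_j=\pi\,\mathbb E\big[(\hat f-T\theta)\tan(\pi t_j/2)\big].$$
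The random variables $\tan(\pi t_j/2)$ are orthonormal. Bessel's inequality yields
$$\sum_j\omega_j\|(T-A_\psi)e_j\|^2\le4\pi^2R.\tag{5}$$

*Sampling variance.* Fix $\theta$, and put $\eta_i=(Y_i-\langle\theta,X_i\rangle)/(1-\langle\theta,X_i\rangle^2)$. Then
$$\mathbb E_\theta[\eta_i\mid X_i]=0,\qquad\mathbb E_\theta[\eta_i^2\mid X_i]\le\tfrac43,\qquad\mathbb E_\theta[(\hat f-T\theta)\eta_i\mid X_i]=\psi_i^\theta(X_i).$$
Let $U=\sum_i\mathbb E_\theta\|\psi_i^\theta(X_i)\|^2$. The vectors $\eta_i\psi_i^\theta(X_i)$ are independent and centered, so
$$U=\mathbb E_\theta\Big\langle\hat f-T\theta,\sum_i\eta_i\psi_i^\theta(X_i)\Big\rangle\le\Big(\mathbb E_\theta\|\hat f-T\theta\|^2\cdot\tfrac43U\Big)^{1/2}.$$
Thus $U\le\frac43\mathbb E_\theta\|\hat f-T\theta\|^2$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\|\psi(X)\|^2/n\le\tfrac43R.\tag{6}$$

*Privacy variance.* Fix $g\in\mathcal G$ and $\theta$, and let $Z=\langle g,\hat f-T\theta\rangle$. Note that $|Z|\le\frac32\|g\|$. For fixed neighbors, with expectations over the estimator's randomness,
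$$|\mathbb E_{\mathcal D'}Z-\mathbb E_{\mathcal D}Z|\le2\varepsilon(\mathbb E_{\mathcal D}Z^2)^{1/2}+3\delta\|g\|.\tag{7}$$
Under GDP, this holds with $\delta=0$, by Cauchy–Schwarz and the bound $e^{\varepsilon^2}-1\le4\varepsilon^2$ on the $\chi^2$-divergence. Under $(\varepsilon,\delta)$-DP, integrate the privacy inequality over the level sets of the positive and negative parts of $Z$. This bounds the left side by $(e^\varepsilon-1)\mathbb E_{\mathcal D}|Z|+3\delta\|g\|$, which implies (7).

Apply (7) with $\mathcal D'=\mathcal D^{i,x,\pm1}$, average over $\mathcal D$ and $\theta$, and sum over $i$. For all $g$ and $x$, we obtain
$$|\langle g,\psi(x)\rangle|\le2m\|V^{1/2}g\|+3n\delta\|g\|.$$
The first term is the support function of the compact ellipsoid $\mathcal E=\{2mV^{1/2}h:\|h\|\le1\}$. Hence $\psi(x)$ lies within distance $3n\delta$ of $\mathcal E$.

Let $\tilde\psi(x)$ be the metric projection of $\psi(x)$ onto $\mathcal E$, and let $N=4m^2V$. The pair $(\tilde\psi,N)$ is admissible, and
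$$\operatorname{tr}N/m^2=4R,\qquad\|\tilde\psi(x)\|\le\|\psi(x)\|,\qquad\|A_\psi-A_{\tilde\psi}\|\le3n\delta .$$

Under GDP, $\tilde\psi=\psi$, and (5) and (6) give $J\le(4\pi^2+16/3)R\le45R$. Under $(\varepsilon,\delta)$-DP they give
$$J\le(8\pi^2+16/3)R+18n^2\delta^2\le85R+18n^2\delta^2 .\qquad\blacksquare$$

## Appendix C. Proof of Theorem 2

**From witnesses to lower bounds.** Fix a witness of size $d$ and energy $r>0$, and an admissible pair $(\psi,N)$. Define $U:\mathbb R^d\to\mathcal H$ by $Uc=\sum_jc_j\theta_j$. The range of $TU$ has dimension $d$, and all its singular values are at least $s=\sqrt{r/d}$.

The compression of $N$ to this range has $l\ge d/2$ orthonormal eigenvectors $g_1,\dots,g_l$ with eigenvalues at most $2\operatorname{tr}N/d$. If $\Pi$ is the projection onto their span, admissibility gives
$$\|\Pi\psi(x)\|^2\le2\operatorname{tr}N/d\quad\text{for all }x.$$

Choose $b_j\in\mathbb R^d$ with $TUb_j=g_j$. The matrix with columns $b_j$ has operator norm at most $1/s$, and $U$ has Hilbert–Schmidt norm at most one. Therefore
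$$\begin{aligned}
l&=\sum_j\langle g_j,(T-A_\psi)Ub_j\rangle+\mathbb E\sum_j\langle g_j,\psi(X)\rangle\langle Ub_j,X\rangle\\
&\le s^{-1}\Big(\sqrt d\,\|T-A_\psi\|+\mathbb E\big[\|\Pi\psi(X)\|F(X)\big]\Big).
\end{aligned}$$

The witness satisfies $\mathbb E[F^2\mathbf 1_{F\le\varepsilon}]\le d/n$ and $\mathbb E[F\mathbf 1_{F>\varepsilon}]\le d/m$. Use Cauchy–Schwarz on the event $\{F\le\varepsilon\}$, and the uniform bound on $\|\Pi\psi\|$ on its complement. This gives
$$\frac{\sqrt r}{2}\le\|T-A_\psi\|+\sqrt{\frac{\mathbb E\|\psi(X)\|^2}{n}}+\frac{\sqrt{2\operatorname{tr}N}}{m}.$$
The right side is at most twice the square root of the objective in (1). Hence $r\le16\Phi$.

**From duality to witnesses.** Let $\Gamma(\psi)$ be the infimum of $\sqrt{\operatorname{tr}N}$ over all $N$ for which $(\psi,N)$ is admissible. It is the gauge of a symmetric convex set, so it is a seminorm on the space where it is finite. On that space, define
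$$p(\psi)=\sqrt{\mathbb E\|\psi(X)\|^2/n}+\Gamma(\psi)/m,\qquad\phi=\inf_\psi\{\|T-A_\psi\|+p(\psi)\}.$$
Then $\Phi\le\phi^2$.

Write the operator norm as a maximum over the trace-norm unit ball, and apply the minimax theorem. We obtain an operator $W:\mathcal G\to\mathcal H$ of trace norm at most one such that, for all $\psi$,
$$\operatorname{tr}(TW)-\mathbb E\langle X,W\psi(X)\rangle+p(\psi)\ge\phi .$$
Taking $\psi=0$, and then scaling an arbitrary $\psi$ to infinity, gives
$$\phi\le\sum_js_j(TW),\qquad\mathbb E\langle X,W\psi(X)\rangle\le p(\psi)\quad\text{for all }\psi.\tag{8}$$

Fix $d$ with $s_{2d-1}(TW)>0$. Choose orthonormal vectors $g_1,\dots,g_d$ that lie in the span of the first $2d-1$ right singular vectors of $TW$ and are orthogonal to the first $d-1$ right singular vectors of $W$. Every $g$ in their span satisfies
$$\|TWg\|\ge s_{2d-1}(TW)\|g\|,\qquad\|Wg\|\le s_d(W)\|g\|\le\|g\|/d .$$
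Set $\theta_j=\sqrt d\,Wg_j$, so that $\sum_j\|\theta_j\|^2\le1$. Let $F$ be as in Definition 3, and let $H=\mathbb E\min\{nF^2,mF\}$.

Test (8) with
$$\psi(x)=\min\{n,\ m/F(x)\}\sum_j\langle\theta_j,x\rangle g_j .$$
This function takes values in a $d$-dimensional space and has norm at most $m$, so $\Gamma(\psi)\le m\sqrt d$. Also $\mathbb E\|\psi(X)\|^2\le nH$ and $\mathbb E\langle X,W\psi(X)\rangle=H/\sqrt d$. Hence $H\le\sqrt{dH}+d$, which implies $H\le3d$.

It follows that the vectors $\theta_j/3$ form a witness of energy $d^2s_{2d-1}(TW)^2/9$. Thus $s_{2d-1}(TW)\le3\sqrt\rho/d$. We also have $s_{2d-1}(TW)\le s_d(T)s_d(W)\le d^{-3/2}$.

If $\rho=0$, then $\phi=0$. Otherwise, splitting the sum at $\lceil1/\rho\rceil$ gives
$$\phi\le2\sum_{d\ge1}\min\Big\{\frac{3\sqrt\rho}{d},\ d^{-3/2}\Big\}\le6\sqrt\rho\,\big(1+\log(2/\rho)\big)+4\sqrt\rho\le15\sqrt\rho\log(e/\rho).\qquad\blacksquare$$

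## Appendix D. Proof of Proposition 1

Here $m=d^4$. Let $s=d^{-3}$, let $P_0$ be uniform on the cube $\{\pm s\}^d$, and let $e_1,\dots,e_d$ be the standard basis. The design $P_j$ outputs $e_j$ with probability $1/m$, and a draw from $P_0$ otherwise.

**Known design.** Let $g\in L_2(P_j)$ be the indicator of $\{e_j\}$, so that $\|g\|^2=1/m$. Take
$$\psi(x)=\frac{x_j}{(1-1/m)s^2}\,g$$
on the cube, and $\psi=0$ elsewhere. Then $A_\psi\theta=\langle\theta,e_j\rangle g$, so $\|T-A_\psi\|^2\le s^2$. Moreover $\|\psi(x)\|^2\le4d^2$, and a rank-one $N$ of trace $4d^2$ is admissible. Hence $\Phi(P_j,P_j)\le9d^{-6}$, and Theorem 1 gives the first claim.

**Unknown design.** Let $Q$ be uniform on $\{e_1,\dots,e_d\}$. For the pair $(P_0,Q)$, the vectors $e_j/\sqrt d$ form a witness of energy $1/d$, because $mF=ms=d$.

Consider any private estimator, clipped to $[-1,1]$. By Theorems 1 and 2, there are a parameter $\theta\in\mathbb B$, a corresponding law with design $P_0$, and an index $j$ such that
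$$\mathbb EZ\ge c/d,\qquad\text{where }Z=(\hat f(e_j)-\langle\theta,e_j\rangle)^2\in[0,4].$$

Replace each record independently, with probability $1/m$, by $(e_j,\langle\theta,e_j\rangle)$. The new sample has design $P_j$ and the same parameter. With probability at least $1/2$, independently of the original sample, at most $2/\varepsilon$ records are replaced. Iterating the privacy inequality shows that the expectation of $Z$ on the new sample is at least
$$\tfrac12\big(e^{-2}c/d-8\delta/\varepsilon\big)=\Omega(1/d).$$
The point $e_j$ has mass $d^{-4}$, so the risk under $P_j$ is $\Omega(d^{-5})$. $\blacksquare$

## Appendix E. Analysis of the Estimator with an Unknown Design

If (3) has no solution, both theorems are immediate. Otherwise $n\ge q^{16}$, so $n_0\ge n/(2q)$. Constants $C$ below depend on $(\kappa,\alpha,\beta,\gamma)$ but not on $C_0$. We can therefore absorb them into powers of $q$ by choosing $C_0$ large.

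### E.1 Proof of Theorem 3

A record in fold $k$ does not affect earlier stages, and it affects later stages only through $u_k$. It suffices to fix $f_{k-1}$ and prove privacy for the transcript consisting of the probes of stage $k$ and $u_k$.

Drop the index $k$ from $\Lambda,R,\sigma,\Delta$, and put $\eta=\Lambda/n_0$. Since $\beta\ge\alpha$, condition (3) gives $\lambda_k^{-\alpha}\le m/q^8$. Hence
$$\eta\le\varepsilon/(8q^3).\tag{9}$$

We compare a dataset $\mathcal D$ containing a record $(x,y)$ with the dataset $\mathcal D'$ in which that record is $(0,0)$. Primes denote quantities computed on $\mathcal D'$. The weight functions are determined by the preceding probes. Given the same probes,
$$S_t=S_t'+\frac{w_t(x)}{n_0}\,x\otimes x .$$
Define $h_t=w_t(x)\|x\|_{S_t^{-1}}^2/n_0$, and define $h_t'$ in the same way with $S_t'$. The Sherman–Morrison formula gives $h_t=h_t'/(1+h_t')$.

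**Leverage stays bounded.** Run the procedure on $\mathcal D$. Initially $h_0\le1/n_0\le\eta$. In each round the ridge is halved and every weight is at worst halved, so $S_{t+1}\succeq S_t/2$.

Except with conditional probability $e^{-q/16}$, we have $\hat\ell_t(x)\ge\frac12\|x\|^2_{S_t^{-1}}$. On that event there are two cases.

- If the weight of $x$ is halved, then $h_{t+1}\le h_t$.
- Otherwise $h_t\le\eta/2$, and so $h_{t+1}\le\eta$.

The same argument bounds $h_t'$ when the procedure is run on $\mathcal D'$, because it does not use that $x$ belongs to the dataset. Under either dataset, except with probability $qe^{-q/16}$, we therefore have
$$h_t\le\eta\quad\text{and}\quad h_t'\le2\eta\tag{10}$$
for all $t\le k$. Whether (10) holds at round $t$ is determined before the draws of that round.

**Sensitivity of the update.** Assume (10) for $t=k$. Write $S=S_k$ and $w=w_k(x)\le1$, and let $r$ be the clipped residual of $(x,y)$. Then
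$$S(\Delta-\Delta')=\frac w{n_0}\big(r-\langle x,\Delta'\rangle\big)x,$$
and consequently
$$\|\Delta-\Delta'\|_S\le2q^2\sqrt\Lambda/n_0+\eta\|\Delta'\|_S .$$

Let $c=\max\{1,\|\Delta\|_S/R\}$ and $c'=\max\{1,\|\Delta'\|_{S'}/R\}$. Since $S'\preceq S\preceq(1+2\eta)S'$, we have
$$\|\Delta'\|_S\le(1+\eta)Rc',\qquad R|c-c'|\le\|\Delta-\Delta'\|_S+\eta Rc' .$$
The difference of the two clipped updates is
$$v:=\bar\Delta-\bar\Delta'=\frac{\Delta-\Delta'}{c'}+\bar\Delta\,\frac{c'-c}{c'}.$$
Combining these bounds with $\|\bar\Delta\|_S\le R$ gives
$$\|v\|_S\le4q^2\sqrt\Lambda/n_0+4\eta R\le8q^2\sqrt\Lambda/n_0 .$$
Thus $\nu:=\|v\|_S/\sigma\le8\varepsilon/q^2$.

**Privacy loss.** The log-likelihood ratio of the last draw $u$ is
$$\tfrac12\log(1+h_k')-\frac{\|u-\bar\Delta\|_S^2-\|u-\bar\Delta'\|_{S'}^2}{2\sigma^2}.$$
Under either law, write $u$ as its mean plus $\sigma z$. The fraction then splits into three terms.

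- The quadratic term is $w\langle x,z\rangle^2/(2n_0)$. It equals $\frac12h_k\xi_1^2$ or $\frac12h_k'\xi_1^2$, with $\xi_1$ standard normal.
- The linear term is centered Gaussian with variance at most $2\nu^2$.
- The constant term has absolute value at most $\nu^2/2$.

The absolute log-likelihood ratio is therefore at most
$$\eta\max\{1,\xi_1^2\}+2\nu|\xi_2|+\nu^2,$$
with $\xi_2$ also standard normal. The same computation applies to each probe, with $\nu=0$.

There are at most $q^2+1$ draws. Suppose that (10) holds throughout and that all these normal variables have square at most $q$. By (9), the log-likelihood ratio of the transcript then has absolute value at most
$$2q^3\eta+2\nu\sqrt q+\nu^2\le\varepsilon/2 .$$
Under either dataset, this fails with probability at most $qe^{-q/16}+2(q^2+2)e^{-q/2}\le\delta/3$.

Hence $\mathcal D$ and $\mathcal D'$ satisfy the privacy inequality in both directions, with parameters $(\varepsilon/2,\delta/3)$. Any two neighbors are joined by two such comparisons. Since $(1+e^{\varepsilon/2})/3\le1$, the estimator is $(\varepsilon,\delta)$-DP. $\blacksquare$

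### E.2 Proof of Theorem 4

Function norms are in $L_2(P)$. Set $\zeta=\lambda_K^{\beta/2}$. For every $k\le K$, condition (3) and $\beta\ge\alpha$ give
$$\frac{\lambda_k^{-\gamma/2}}{\sqrt n}\le\frac\zeta{q^8},\qquad\frac{\lambda_k^{-(\alpha+\gamma)/2}}{m}\le\frac\zeta{q^8},\qquad\zeta\le\lambda_k^{\alpha/2}.\tag{11}$$
At stage $k$, write $\lambda=\lambda_k$ and $\Sigma_\lambda=\Sigma+\lambda$. Let $\hat\Sigma$ be the unweighted average of $X_i\otimes X_i$ over the fold.

**No weight is reduced.** Apply (4), in Hilbert–Schmidt norm, to $(\Sigma_\lambda^{-1/2}X)\otimes(\Sigma_\lambda^{-1/2}X)$. We may take $M=\kappa\lambda^{-\alpha}$ and $v^2=\kappa^2\lambda^{-\alpha-\gamma}$. By (11), $\lambda^{-\alpha-\gamma}/n\le q^{-16}$. So, except with probability $2e^{-q}$,
$$-\tfrac12\Sigma_\lambda\preceq\hat\Sigma-\Sigma\preceq\tfrac12\Sigma_\lambda.\tag{12}$$

As long as all weights on the fold equal one, (12) gives $S_t\succeq\frac12(\Sigma+2^{-t})$. Assumption 3 then gives $\|X_i\|^2_{S_t^{-1}}\le\Lambda_k/8$. By the upper tail of $\chi_q^2$, no weight on the fold is ever halved, except with probability $nqe^{-q/8}$. We may therefore assume that $S_k=\hat\Sigma+\lambda$.

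**The privacy noise is small.** Let $G_k=\langle u_k-\bar\Delta_k,\cdot\rangle$. Given $S_k$, its expected squared norm is
$$\sigma_k^2\operatorname{tr}(\Sigma S_k^{-1})\le2\kappa\sigma_k^2\lambda^{-\gamma}.$$
Except with probability $e^{-q}$, it follows from (11) that
$$\|G_k\|\le Cq^{11/2}\lambda^{-(\alpha+\gamma)/2}/m\le\zeta/q^2.\tag{13}$$

**The population iteration.** Let $B_0=I$ and $B_k=\prod_{j=1}^k\lambda_j(L+\lambda_j)^{-1}$. We claim that
$$\|B_kf^\star\|\le C\lambda_k^{\beta/2}.\tag{14}$$
Put $p=\lceil\beta/2\rceil$. For $k<p$, the claim follows from $\|f^\star\|\le1$. For $k\ge p$, consider an eigenvalue $\mu>0$ of $L$. Each of the last $p$ factors is at most $\min\{1,2^p\lambda_k/\mu\}$, so the whole product is at most $(2^p\lambda_k/\mu)^{\beta/2}$. Assumption 1 gives (14).

**The empirical iteration.** We prove by induction that, outside the exceptional events,
$$\|f^\star-f_k-B_kf^\star\|\le3k\zeta/q.\tag{15}$$
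This holds for $k=0$. Condition on the first $k-1$ stages, which are independent of fold $k$, and write $e=f^\star-f_{k-1}$.

For $j<k$, the bound $\|\bar\Delta_j\|_{S_j}\le R_j$ and (12) at stage $j$ imply $|\langle\bar\Delta_j,X\rangle|\le q$ almost surely. Hence
$$\Big|Y-\sum_{j<k}\langle\bar\Delta_j,X\rangle\Big|\le2q^2 .$$
Clipping therefore changes the residual by at most $|\sum_{j<k}G_j(X)|$. Let $r$ be the clipped residual of a fresh record, and let $\bar e(X)=\mathbb E[r\mid X]$. By (13),
$$\|\bar e-e\|\le\zeta/q.\tag{16}$$
Together with (11), (14) and the induction hypothesis, this gives $\|\bar e\|\le C\lambda^{\alpha/2}$.

Define the population update $\Delta^\star=\Sigma_\lambda^{-1}T^*\bar e$. It satisfies
$$T\Delta^\star=L(L+\lambda)^{-1}\bar e,\qquad\|\Delta^\star\|_{\Sigma_\lambda}\le\|\bar e\|.$$
By Assumption 3, $|\langle\Delta^\star,X\rangle|\le C$ almost surely.

For $i\in\mathcal I_k$, let $\xi_i=\Sigma_\lambda^{-1/2}X_i\,(r_i-\langle\Delta^\star,X_i\rangle)$. These vectors are i.i.d. with mean $\lambda\Sigma_\lambda^{-1/2}\Delta^\star$, and
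$$S_k(\Delta_k-\Delta^\star)=\Sigma_\lambda^{1/2}(\bar\xi-\mathbb E\xi_i).$$
Apply (4) with $M=Cq^2\lambda^{-\alpha/2}$ and $v=Cq^2\lambda^{-\gamma/2}$. Using (11) and (12), we obtain, except with probability $2e^{-q}$,
$$\|\Delta_k-\Delta^\star\|_{\Sigma_\lambda}\le Cq^3\Big(\frac{\lambda^{-\alpha/2}}{n_0}+\frac{\lambda^{-\gamma/2}}{\sqrt{n_0}}\Big)\le\frac\zeta q.\tag{17}$$

In particular $\|\Delta_k\|_{S_k}\le C\lambda^{\alpha/2}\le R_k$, so $\bar\Delta_k=\Delta_k$. The new error is
$$f^\star-f_k=\lambda(L+\lambda)^{-1}e-L(L+\lambda)^{-1}(\bar e-e)-T(\Delta_k-\Delta^\star)-G_k .$$
By (13), (16) and (17), each of the last three terms has norm at most $\zeta/q$. Since $\lambda(L+\lambda)^{-1}$ is a contraction, (15) follows.

**Conclusion.** Over all stages, the exceptional events have total probability at most $1/n$. Outside them, (14) and (15) give $\|f^\star-f_K\|\le C\zeta$. The final clipping cannot increase the error, and it bounds the squared error by four. The risk is thus at most $C\lambda_K^\beta+4/n$. By maximality of $K$ in (3), $\lambda_K^\beta\le Cq^{16}\mathcal R_{n,\varepsilon}$. $\blacksquare$

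## Appendix F. Proof of Theorem 5

Set
$$\lambda=\max\Big\{(2n)^{-\frac1{\beta+\gamma}},\ (2m^2)^{-\frac1{\alpha+\beta+\gamma}}\Big\}<1,\qquad d=\lfloor\lambda^{-\gamma}\rfloor,\qquad p=d\lambda^\alpha .$$
Then $d\ge\lambda^{-\gamma}/2$ and $p\le\lambda^{\alpha-\gamma}\le1$.

**The design.** With probability $p$, draw $X$ uniformly from $\{\pm\sqrt{\lambda/p}\}^d$. Otherwise set $X=0$. Then $\|X\|^2\le\lambda^{1-\alpha}\le1$ and $\Sigma=\lambda I_d$. For every $\nu\in(0,1]$,
$$\mathbb E\,\ell_\nu(X)\le\frac{\lambda^{1-\gamma}}{\lambda+\nu}\le\nu^{-\gamma},\qquad\ell_\nu(X)\le\frac{\lambda^{1-\alpha}}{\lambda+\nu}\le\nu^{-\alpha}.$$
So Assumptions 2 and 3 hold.

**The targets.** Let $\tilde X=\lambda^{(\beta-1)/2}X$. Since $\beta\ge\alpha$, we have $\|\tilde X\|^2\le\lambda^{\beta-\alpha}\le1$. For $\|\theta\|\le1$, the function $f=\langle\theta,\tilde X\rangle$ satisfies $Lf=\lambda f$ and $\|f\|^2\le\lambda^\beta$. It therefore satisfies Assumption 1, and we may apply Theorems 1 and 2 to the law of $\tilde X$.

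**The witness.** Take $\theta_j=e_j/\sqrt d$. These vectors meet the first two conditions of Definition 3 with $r=\lambda^\beta$. Their function $F$ equals $\sqrt{\lambda^\beta/p}$ with probability $p$, and zero otherwise.

If the first term attains the maximum that defines $\lambda$, then
$$n\,\mathbb EF^2=n\lambda^\beta=\lambda^{-\gamma}/2\le d .$$
If the second term does, then
$$(m\,\mathbb EF)^2=m^2d\lambda^{\alpha+\beta}=d\lambda^{-\gamma}/2\le d^2 .$$
In both cases the vectors form a witness, so $\rho\ge\lambda^\beta\ge\mathcal R_{n,\varepsilon}/4$.

By Theorems 1 and 2 and $\delta\le n^{-2}$, the minimax risk is at least
$$\frac{\mathcal R_{n,\varepsilon}/64-18n^{-2}}{85}.$$
Since $\mathcal R_{n,\varepsilon}\ge1/n$, this is at least $c\,\mathcal R_{n,\varepsilon}$ once $n$ exceeds a universal constant. $\blacksquare$
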